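\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\rm E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\F}{\mathcal F}
\newcommand{\one}{\mathbf 1}

\title{\bf The Price of Pathwise Power Constraints in\\
Information-Constrained Control of Distributed Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study linear quadratic control of $N$ interconnected subsystems whose
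decision makers exchange state measurements with finite delays, at least as
fast as the plant propagates disturbances. Existing solutions limit power in
expectation. Here power is supplied at a constant rate through a storage of
capacity $b$, and must be available along the sample path. We assume
stabilizability, detectability, independent stationary noises with all moments
finite, and nondegenerate budgets. For every $\alpha>1$, reducing the mean
unserved power to $b^{-\alpha}$ raises the optimal average cost over all
nonlinear policies by $(\kappa+o(1))/b^2$. The constant $\kappa$ has a
variational formula, and a closed form when one constraint is active. If the
plant is stable and the constraints concern the inputs, the same price buys
zero unserved power almost surely, and enforcing the budget on every window of
$K$ steps costs $\Theta(K^{-2/3})$. The starting point is an exact
decomposition of the strictly feasible finite-horizon problem with constraints
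in expectation, which does not need Gaussian noise.
\end{abstract}

\section{INTRODUCTION}

Power networks, vehicle formations and networks of battery-operated devices are
controlled by many decision makers, each of which learns about distant events
with delay. Their actuators draw on limited supplies. A battery or a thermal
rating restricts the energy actually used in each stretch of time, so a bound
on expected power does not ensure that the commanded inputs can be delivered.

Even without power limits, information constraints can make linear controllers
suboptimal \cite{wits}. Linearity is restored for partially nested Gaussian
problems \cite{hochu}, and explicit state-feedback solutions on graphs with
delays are given in \cite{ll}. Convex quadratic constraints in expectation
preserve linearity in Gaussian teams \cite{gattami}. Our point of departure is
the theorem of Causevic, Ugo Abara and Hirche \cite[Theorem 1]{cuh}. For two
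players, a one-step delay and Gaussian noise, it splits the power-constrained
problem into three sub-problems whose gains are computed offline. The same
authors treat any number of players on a strongly connected graph in
\cite{cuh2}. To our knowledge, this line of work gives no guarantee on the
power used along a trajectory.

Such guarantees have been studied for models without a plant. The storage
constraint used below is the $(\sigma,\rho)$-power constraint of \cite{jog}.
An inverse-square trade-off between power and buffering delay appears in
\cite{berry}. A loss of order $(\log b)^2/b^2$ for a sensor with a battery of
size $b$ is obtained in \cite{sk}, by letting consumption depend on the battery
level. Keeping a Brownian motion in a domain at least cost is the subject of
\cite{lasry}. The scalar long-run problem is solved in \cite{lifshits}, and the
factor $\pi^2$ in our formula is the one found there.

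The main contribution of this paper is to carry the theorem of \cite{cuh} from
expected power to realized power, and to determine what this costs. For
constant, nondegenerate budgets, and under Assumption~\ref{as} below, we find
the optimal average cost with storage $b$ and polynomially small unserved
power, up to $o(b^{-2})$. The lower bound holds for all measurable policies.
It is matched by letting the dual variables of the decomposition follow a
delayed storage level. For stable plants with input constraints we obtain
almost sure guarantees at the same price, and the exact order of the price of a
moving-average constraint. We also prove the decomposition itself for $N$
players and non-Gaussian noise; its Gaussian case is essentially known from
\cite{ll,cuh2}. The splitting by noise source follows \cite{ll}, and the use of
convex duality and of limits of occupation measures follows
\cite{fleming,kushner}.

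Section~\ref{sec:set} states the problems. Section~\ref{sec:dec} decomposes the
cost and the consumed energy according to the information structure.
Section~\ref{sec:opt} contains the main theorem and its proof, and
Section~\ref{sec:con} concludes.

\section{Problem setting}\label{sec:set}

Consider $N$ subsystems with stacked state $x(k)\in\mathbb R^n$, stacked input
$u(k)\in\mathbb R^m$ and dynamics
\begin{equation}\label{eq:sys}
x(k+1)=Gz(k)+w(k),\qquad G=\begin{bmatrix}A&B\end{bmatrix},\qquad
z(k)=\begin{bmatrix}x(k)\\u(k)\end{bmatrix}.
\end{equation}
A measurement of subsystem $j$ reaches player $l$ after
$d_{lj}\in\{0,1,\dots,D\}$ steps. The delays satisfy $d_{jj}=0$ and the
triangle inequality, and the blocks $A_{lj}$ and $B_{lj}$ vanish when
$d_{lj}>1$. The graph distances used in \cite{cuh} are a special case. A policy
is \emph{admissible} if every $u_l(k)$ is square integrable and is a measurable
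function of
\[
\mathcal I^l_k=\{x_j(t):\ 1\le j\le N,\ 0\le t\le k-d_{lj}\}.
\]
Put $\omega(0)=x(0)$ and $\omega(t)=w(t-1)$. The blocks $\omega_j(t)$ are
mutually independent and centered, with covariances $\Sigma_j(t)$. They need
not be Gaussian. Let $\F_k$ be generated by $\omega(0),\dots,\omega(k)$. A
process is \emph{predictable} if its value at time $k$ is
$\F_{k-1}$-measurable.

Let $Q,Q_T,W_1,\dots,W_M$ be positive semidefinite, with $Q_{uu}\succ0$, and
let $c_i(k)=z(k)^\top W_iz(k)$ be the $i$-th power. The problem of \cite{cuh}
is
\begin{equation}\label{eq:P}
\min\ \E\Big[\sum_{k<T}z(k)^\top Qz(k)+x(T)^\top Q_Tx(T)\Big]
\quad\text{s.t.}\quad \E c_i(k)\le p^i_k\quad(i\le M,\ k<T).
\end{equation}
The pathwise problems are posed in the long run. The following assumption is in
force for all long-run statements, and is not needed for \eqref{eq:P}.

\begin{assumption}\label{as}
The budgets are constants $p_i>0$. The $w(k)$ are identically distributed with
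covariance $\Sigma_w$, and $w(k)$ and $x(0)$ have finite moments of all orders.
The pair $(A,B)$ is stabilizable and $(\tilde Q^{1/2},\tilde A)$ is detectable,
where $\tilde Q=Q_{xx}-Q_{xu}Q_{uu}^{-1}Q_{ux}$ and
$\tilde A=A-BQ_{uu}^{-1}Q_{ux}$.
\end{assumption}

The long-run form of \eqref{eq:P} is to minimize
$\bar J=\limsup_T\frac1T\sum_{k<T}\E[z(k)^\top Qz(k)]$ subject to
\begin{equation}\label{eq:mean}
\limsup_{T\to\infty}\frac1T\sum_{k<T}\E c_i(k)\le p_i,\qquad i\le M.
\end{equation}
Now let resource $i$ be supplied at rate $p_i$ through a storage of capacity
$b$. Unequal capacities in fixed proportions are covered by rescaling $W_i$ and
$p_i$. The depth of discharge $e_i$ and the unserved power $s_i$ are given by
$e_i(0)=0$ and
\[
e_i(k+1)=\min\{b,(e_i(k)+c_i(k)-p_i)^+\},\qquad
s_i(k)=(e_i(k)+c_i(k)-p_i-b)^+ .
\]
We add to \eqref{eq:mean} one of the following requirements, for all $i\le M$:
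\begin{align}
&\limsup_{T\to\infty}\frac1T\sum_{k<T}\E s_i(k)\le\sigma;\label{eq:soft}\\
&\sum_{k\in I}c_i(k)\le|I|p_i+b\quad
\text{almost surely, for every finite time interval }I;\label{eq:hard}\\
&\frac1K\sum_{k\in I}c_i(k)\le p_i\quad
\text{almost surely, for every time interval $I$ of length }K.\label{eq:win}
\end{align}
Requirement \eqref{eq:hard} says that $s_i\equiv0$. Requirement \eqref{eq:win}
replaces the expectation in \eqref{eq:P} by a moving average. The infima of
$\bar J$ over admissible policies are denoted by $J_{\rm s}(b,\sigma)$,
$J_{\rm h}(b)$ and $J_{\rm w}(K)$, respectively.

\begin{lemma}[Noise feedback]\label{lem:info}
Let $\mathcal G^l_k$ be generated by $\{\omega_j(t):t\le k-d_{lj}\}$. A square
integrable input process comes from an admissible policy if and only if every
$u_l(k)$ is $\mathcal G_k^l$-measurable.
\end{lemma}

\begin{proof}
Under either hypothesis we show by induction on $k$ that $\mathcal I^l_k$
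generates $\mathcal G^l_k$. We have $x_j(0)=\omega_j(0)$. For
$1\le t\le k-d_{lj}$, the difference $x_j(t)-\omega_j(t)$ is linear in those
$x_{j'}(t-1)$, $u_{j'}(t-1)$ for which $d_{jj'}\le1$. By induction these are
measurable with respect to both $\mathcal I^{j'}_{t-1}$ and
$\mathcal G^{j'}_{t-1}$. The triangle inequality gives
$\mathcal I^{j'}_{t-1}\subset\mathcal I^l_k$ and
$\mathcal G^{j'}_{t-1}\subset\mathcal G^l_k$. So the difference is measurable
with respect to both $\mathcal I^l_k$ and $\mathcal G^l_k$, which completes the
induction.
\end{proof}

Throughout, $\av{a}$ is the limit of $\frac1T\sum_{k<T}\E a(k)$ along a free
ultrafilter. This average is linear, satisfies H\"older's inequality, and is
shift invariant on sequences bounded in $L^1$. The ultrafilter is arbitrary and
may depend on $b$. Our upper bounds on $\av a$ therefore also bound the upper
limit. The letter $C$ denotes positive constants that do not depend on time,
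$b$, $K$ or the ultrafilter.

\section{Decomposition of cost and energy}\label{sec:dec}

\subsection{Splitting by Noise Source}

Let $E_j$ embed the state of subsystem $j$ in $\mathbb R^n$. Let
$F=F_{j,\ell}$ embed in $\mathbb R^m$ the inputs of the players $l$ with
$d_{lj}\le\ell$. For $R\succeq Q$ and $S\succeq0$ put $Z=R+G^\top SG$ and
\[
L_{j,\ell}(R,S)=F(F^\top Z_{uu}F)^{-1}F^\top Z_{ux},\qquad
\mathcal R_{j,\ell}(R,S)=Z_{xx}-Z_{xu}L_{j,\ell}(R,S).
\]
With $L=L_{j,\ell}(R,S)$ we have $(Z_{xu}-L^\top Z_{uu})F=0$. Hence, for
$z=(x,-Lx)$ and every $\delta=(\delta_x,\delta_u)$ with $\delta_u$ in the range
of $F$,
\begin{equation}\label{eq:step}
z^\top R\delta=x^\top\mathcal R_{j,\ell}(R,S)\delta_x-(Gz)^\top S\,G\delta .
\end{equation}
Given weights $R(k)$ and a terminal matrix $S^{j,t}(T)$, define the response to
$\omega_j(t)$, for $t\le k<T$, by
\begin{equation}\label{eq:resp}
\begin{aligned}
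S^{j,t}(k)&=\mathcal R_{j,k-t}(R(k),S^{j,t}(k+1)),&
L^{j,t}(k)&=L_{j,k-t}(R(k),S^{j,t}(k+1)),\\
z^{j,t}(k)&=\big(x^{j,t}(k),-L^{j,t}(k)x^{j,t}(k)\big),&
x^{j,t}(k+1)&=Gz^{j,t}(k),\qquad x^{j,t}(t)=E_j\omega_j(t).
\end{aligned}
\end{equation}
By Lemma~\ref{lem:info}, the sum of these responses over $j$ and $t\le k$ is an
admissible trajectory.

\begin{lemma}[Orthogonality]\label{lem:orth}
Let $\delta$ be the difference of two admissible trajectories, and let $\theta$
be a bounded $\F_{t-1}$-measurable scalar. Then
\[
\sum_{k=t}^{T-1}\E[\theta\, z^{j,t}(k)^\top R(k)\delta(k)]
=-\E[\theta\, x^{j,t}(T)^\top S^{j,t}(T)\delta_x(T)].
\]
\end{lemma}

\begin{proof}
We have $\delta_x(0)=0$ and $\delta_x(k+1)=G\delta(k)$. Identity
\eqref{eq:step} holds for $z^{j,t}(k)$ and $\delta(k)$ up to a term that is
bilinear in $\omega_j(t)$ and the $\delta_{u_l}(k)$ with $d_{lj}>k-t$. By
Lemma~\ref{lem:info}, these inputs and $\theta$ are jointly independent of
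$\omega_j(t)$. So the extra term, multiplied by $\theta$, has mean zero, and
the sum telescopes. The term at $k=t$ vanishes because $\theta\delta_x(t)$ is
$\F_{t-1}$-measurable.
\end{proof}

\subsection{Stationary Responses}

For $\tau\in\mathbb R^M_+$ let $Q(\tau)=Q+\sum_i\tau_iW_i$. Detectability means
that no complex $z=(x,u)\neq0$ satisfies $Qz=0$ and $Gz=\mu x$ with
$|\mu|\ge1$, and $Q(\tau)$ inherits this property. Hence the centralized
Riccati equation $S=\mathcal R_{j,D}(Q(\tau),S)$ has a stabilizing solution
$S\succeq0$. It is smooth in $\tau$ by the implicit function theorem. Set
$S_{j,\ell}=S$ for $\ell\ge D$ and
$S_{j,\ell}=\mathcal R_{j,\ell}(Q(\tau),S_{j,\ell+1})$ for $\ell<D$. With
$R(k)=Q(\tau)$ and $S^{j,t}(k)=S_{j,k-t}$, the responses \eqref{eq:resp} take
the form
\[
\textstyle\sum_jz^{j,t}(t+\ell)=\Phi_\tau(\ell)\omega(t).
\]
The matrices $\Phi_\tau(\ell)$ and their derivatives in $\tau$ decay
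exponentially in $\ell$, locally uniformly in $\tau$. Write
\[
(\Phi,\Phi')_R=\sum_{\ell\ge0}\tr\big(\Phi(\ell)^\top R\,\Phi'(\ell)\Sigma_w\big),
\qquad P_i(\tau)=(\Phi_\tau,\Phi_\tau)_{W_i}.
\]
Call an exponentially decaying matrix sequence $\Upsilon$ a \emph{variation} if
$\Upsilon_x(0)=0$, $\Upsilon_x(\ell+1)=G\Upsilon(\ell)$, and the $(l,j)$ block
of $\Upsilon_u(\ell)$ vanishes when $d_{lj}>\ell$. Since $\Sigma_w$ is block
diagonal, summing \eqref{eq:step} gives $(\Phi_\tau,\Upsilon)_{Q(\tau)}=0$ for
every variation.

Fix $\tau^*$ and write $\Phi=\Phi_{\tau^*}$, $Q_*=Q(\tau^*)$ and
$\Psi_i=\partial\Phi_\tau/\partial\tau_i$ at $\tau^*$. Differentiating the last
identity gives
\begin{equation}\label{eq:var}
(\Psi_i,\Upsilon)_{Q_*}+(\Phi,\Upsilon)_{W_i}=0 .
\end{equation}
Each $\Psi_i$ is a variation, so the sensitivity of the mean powers is
\begin{equation}\label{eq:H}
H_{ii'}:=-\frac{\partial P_i}{\partial\tau_{i'}}(\tau^*)
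=-2(\Phi,\Psi_{i'})_{W_i}=2(\Psi_i,\Psi_{i'})_{Q_*}.
\end{equation}
With $\Omega^i_\ell=\sum_{\nu\ge0}\Phi(\nu)^\top W_i\Phi(\nu+\ell)$, the
fluctuation of the powers will be described by
\begin{equation}\label{eq:Gam}
\Gamma_{ii'}:=\operatorname{Cov}(w^\top\Omega_0^iw,\,w^\top\Omega_0^{i'}w)
+4\sum_{\ell\ge1}\tr\big((\Omega^i_\ell)^\top\Sigma_w\Omega^{i'}_\ell\Sigma_w\big).
\end{equation}

\begin{definition}\label{def:reg}
The budget $p$ is \emph{nondegenerate} if, after reordering the constraints,
there are $r\ge1$ and $\tau^*$ such that
\[
\tau_i^*>0,\ P_i(\tau^*)=p_i\quad(i\le r),\qquad
\tau_i^*=0,\ P_i(\tau^*)<p_i\quad(i>r),
\]
and the matrices $H=(H_{ii'})_{i,i'\le r}$ and
$\Gamma=(\Gamma_{ii'})_{i,i'\le r}$ are positive definite.
\end{definition}

\begin{remark}\label{rem:reg}
For $M=1$ and Gaussian noise, every budget with
$\inf_\tau P_1(\tau)<p_1<P_1(0)$ is nondegenerate. Indeed, $\tau^*>0$ exists by
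continuity. If $H=0$, then \eqref{eq:var} with $\Upsilon=\Phi_\tau-\Phi$ gives
$P_1(\tau)\ge p_1$ for all $\tau$, a contradiction. Finally
$\tr(\Omega^1_0\Sigma_w)=p_1>0$, so $w^\top\Omega_0^1w$ has positive variance.
\end{remark}

In the long-run problems $p$ is from now on nondegenerate. Vectors such as
$c$, $p$, $e$, $s$ and $\tau^*$, when written without an index, consist of the
components $i\le r$.

\subsection{Equivalent Forms of Cost and Power}

Let $J_*=(\Phi,\Phi)_Q$. For a bounded predictable process $\theta$ in
$\mathbb R^r$ define
\[
z_*(k)=\sum_{t\le k}\Phi(k-t)\omega(t),\qquad
z_*^{\theta_i}(k)=\sum_{t\le k}\theta_i(t)\Phi(k-t)\omega(t),\qquad
\psi_\theta(k)=\sum_{t\le k}\sum_{i\le r}\theta_i(t)\Psi_i(k-t)\omega(t).
\]
Terms with different $t$ are orthogonal, so \eqref{eq:H} yields
\begin{equation}\label{eq:psi}
\av{\psi_\theta^\top Q_*\psi_\theta}=\tfrac12\av{\theta^\top H\theta}.
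\end{equation}

\begin{proposition}\label{prop:excess}
Let $z$ be admissible with $\bar J<\infty$, and let $\delta=z-z_*$. Then
$\av{|\delta|^2}\le C\av{\delta^\top Q_*\delta}<\infty$ and
\begin{gather}
\av{z^\top Qz}=J_*+\av{\delta^\top Q_*\delta}+\tau^{*\top}\av{p-c},
\label{eq:excess}\\
\sum_{i\le r}\av{(z_*^{\theta_i})^\top W_i\delta}
=-\av{\psi_\theta^\top Q_*\delta}
\quad\text{for every bounded predictable }\theta.\label{eq:swap}
\end{gather}
\end{proposition}

\begin{proof}
With $\tilde\delta=\delta_u+Q_{uu}^{-1}Q_{ux}\delta_x$ we have
$\delta^\top Q\delta=|\tilde Q^{1/2}\delta_x|^2+\tilde\delta^\top Q_{uu}\tilde\delta$.
Choose $\Lambda$ so that $\tilde A-\Lambda\tilde Q^{1/2}$ is stable. Then
$\delta_x$ is the state of this stable system, started at zero and driven by
$\Lambda\tilde Q^{1/2}\delta_x+B\tilde\delta$. Hence
$\sum_{k<T}|\delta|^2\le C\sum_{k<T}\delta^\top Q\delta$. This proves the first
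claim and shows that $\E|\delta_x(T)|^2=O(T)$.

Apply Lemma~\ref{lem:orth} to the stationary responses with weight $1$, and sum
over $j$ and $t<T$. By exponential decay the right side is $O(\sqrt T)$. Thus
$\av{z_*^\top Q_*\delta}=0$. Since
$\av{z_*^\top Q_*z_*}=J_*+\tau^{*\top}p$, we get \eqref{eq:excess}.

Next use the weights $\theta_i(t)$. For each $T$ the summed identity holds for
all $\tau$. Differentiate it in $\tau_i$ at $\tau^*$ and sum over $i\le r$. The
right side is again $O(\sqrt T)$, which gives \eqref{eq:swap}.
\end{proof}

By \eqref{eq:excess}, $J_*$ is the optimal cost under \eqref{eq:mean} alone,
and the linear policy $z_*$ attains it.

We now consider trajectories $z=z_*+\psi_\theta$ with $|\theta|\le1$. They
answer $\omega(t)$ with the response $\Phi^t=\Phi+\sum_i\theta_i(t)\Psi_i$. The
energy committed before time $k$ and not yet spent is
\[
h_i(k)=\sum_{k'\ge k}\Big|W_i^{1/2}\sum_{t<k}\Phi^t(k'-t)\omega(t)\Big|^2 .
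\]
It is predictable. Define $\xi_i(k)$, for $i\le M$, by
\begin{equation}\label{eq:bal}
c_i(k)+h_i(k+1)-h_i(k)=(\Phi^k,\Phi^k)_{W_i}+\xi_i(k).
\end{equation}
By \eqref{eq:H}, the first term on the right is
$p_i-(H\theta(k))_i+O(|\theta(k)|^2)$ for $i\le r$. For $i>r$ it is
$P_i(\tau^*)+O(|\theta(k)|)$. When $\theta=0$ we write $c_*,h_*,\xi_*$. Fix
$\beta\in(0,1)$ with $|\Phi(\ell)|+|\Psi_i(\ell)|\le C\beta^\ell$, and put
\[
\zeta(k)=1+\sum_{t\le k}\beta^{k-t}|\omega(t)|^2 .
\]
This process is bounded in every $L^q$, $q<\infty$, and satisfies
$\zeta(k-1)\le\zeta(k)/\beta$.

\begin{lemma}[Energy balance]\label{lem:bal}
The quantities $|z(k)|^2$, $h_i(k)$ and $|\xi_i(k)|$ are at most $C\zeta(k)$,
and $\E[\xi_i(k)\mid\F_{k-1}]=0$ for $k\ge1$. Moreover, consider a sequence of
pairs $(\theta,X)$, where the $X$ are uniformly bounded predictable $r\times r$
matrix processes. If $\sup_k\|\theta(k)\|_\infty\to0$ and
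$\av{|X(k+1)-X(k)|}\to0$, then
\[
\av{\xi^\top X\xi}-\av{\tr(\Gamma X)}\to0 .
\]
\end{lemma}

\begin{proof}
Put $\Omega^i_{k,t}=\sum_{\nu\ge0}\Phi^k(\nu)^\top W_i\Phi^t(\nu+k-t)$. These
matrices are $\F_{k-1}$-measurable and $O(\beta^{k-t})$. The left side of
\eqref{eq:bal} equals
\[
\omega(k)^\top\Omega^i_{k,k}\omega(k)
+2\sum_{t<k}\omega(k)^\top\Omega^i_{k,t}\omega(t).
\]
This gives the conditional mean, and the bounds follow by Cauchy--Schwarz.

For the last claim, replace $\Omega^i_{k,t}$ by $\Omega^i_{k-t}$, recenter, and
drop the terms with $k-t>\nu$. This changes $\xi(k)$ by
$O(\sup\|\theta\|_\infty+\beta^\nu)$ in $L^2$. For $k>\nu$ the resulting vector
is independent of $X(k-\nu)$, and by \eqref{eq:Gam} its covariance is
$\Gamma+O(\beta^\nu)$. Exchanging $X(k)$ and $X(k-\nu)$ costs at most
$C\av{|X(k)-X(k-\nu)|^2}^{1/2}$, which tends to zero for fixed $\nu$. Finally
let $\nu\to\infty$.
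\end{proof}

We will use Burkholder's inequality in the following form. For $q\ge2$, a sum
of $\nu$ martingale differences, each of $L^q$ norm at most $1$, has $L^q$ norm
at most $C_q\sqrt\nu$.

\section{Optimization via Modulated Dual Variables}\label{sec:opt}

\subsection{Computation of the Limiting Constant}

Define
\begin{equation}\label{eq:kappa}
\mathcal Hf=\tfrac12\tr(\Gamma\nabla^2f)-\tfrac12\nabla f^\top H\nabla f,
\qquad
\kappa=\sup_{f\in C_c^\infty(\mathbb R^r)}\ \min_{y\in[0,1]^r}\mathcal Hf(y).
\end{equation}

\begin{lemma}\label{lem:kappa}
We have $0<\kappa<\infty$. If $H$ is diagonal, in particular if $r=1$, then
$\kappa=\frac{\pi^2}2\sum_i\Gamma_{ii}^2/H_{ii}$.
\end{lemma}

\begin{proof}
Let $H$ be diagonal, and put
$f_\vartheta(y)=-\sum_i(\Gamma_{ii}/H_{ii})\log\cos(\vartheta(y_i-\frac12))$.
Then $\mathcal Hf_\vartheta=\frac{\vartheta^2}2\sum_i\Gamma_{ii}^2/H_{ii}$. For
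$\vartheta<\pi$ the function is smooth near the closed cube, which gives the
lower bound. For any smooth $f$, the difference $f_\pi-f$ has a minimum in the
open cube. There the gradients agree and $\nabla^2f\preceq\nabla^2f_\pi$, so
$\mathcal Hf\le\mathcal Hf_\pi$. This gives the upper bound. In general
$\kappa$ is nonincreasing in $H$, and $H$ lies between two positive multiples
of the identity.
\end{proof}

Let $\mathcal O=(0,1)^r$ and $U(y)=\sum_i1/(y_i(1-y_i))$. On $\mathcal O$ we
have $|\nabla U|\le CU^2$ and $|\nabla^2U|\le CU^3$. Outside a compact subset
we also have $|\nabla U|\ge U^2/C$. For a vector field $v$ put
$\mathcal Lf=\frac12\tr(\Gamma\nabla^2f)+v^\top\nabla f$.

\begin{lemma}[Nearly optimal drift]\label{lem:drift}
For every $\kappa'>\kappa$ there is a smooth $v:\mathcal O\to\mathbb R^r$,
equal to $-\frac12\Gamma\nabla U$ outside a compact subset of $\mathcal O$,
with the following property. If a probability measure $\mu$ on $\mathcal O$
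satisfies $\int U^4d\mu<\infty$ and $\int\mathcal Lf\,d\mu=0$ for all
$f\in C_c^\infty(\mathcal O)$, then
$\frac12\int v^\top H^{-1}v\,d\mu\le\kappa'$.
\end{lemma}

\begin{proof}
The function $\int\mathcal Hf\,d\mu$ is concave in $f$. It is affine and
continuous in $\mu$ on the compact convex set of probability measures on
$[0,1]^r$. Under these conditions the minimax theorem \cite{fan} allows
$\sup_f$ and $\min_\mu$ to be exchanged. So there is $\mu^\circ$ with
$\int\mathcal Hf\,d\mu^\circ\le\kappa$ for all $f$. Optimizing over scalar
multiples of $f$ gives
\[
\Big|\int\tfrac12\tr(\Gamma\nabla^2f)\,d\mu^\circ\Big|^2
\le2\kappa\int\nabla f^\top H\nabla f\,d\mu^\circ .
\]
By the Riesz representation theorem there is $v^\circ$ with
$\frac12\int v^{\circ\top}H^{-1}v^\circ d\mu^\circ\le\kappa$ such that
$(\rho,g)=(\mu^\circ,v^\circ\mu^\circ)$ solves, in distributions on
$\mathbb R^r$,
\begin{equation}\label{eq:fp}
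\tfrac12\tr(\Gamma\nabla^2\rho)=\operatorname{div}g .
\end{equation}
Call $\frac12\int g^\top H^{-1}g/\rho$ the cost of a pair. It is jointly
convex. Shrink the cube about its center by a factor $1-\gamma$, and divide
$v^\circ$ by $1-\gamma$. Then convolve the pair with a mollifier of small
support. This gives a smooth solution $(\rho_1,g_1)$ of \eqref{eq:fp} with
compact support in $\mathcal O$. By Jensen's inequality its cost is at most
$\kappa/(1-\gamma)^2$.

The probability density $\rho_0\propto e^{-U}$ and
$g_0=\frac12\Gamma\nabla\rho_0$ also solve \eqref{eq:fp}, with finite cost. Set
$(\rho,g)=(1-\gamma)(\rho_1,g_1)+\gamma(\rho_0,g_0)$ and $v=g/\rho$. For small
$\gamma$ this pair has cost at most $\kappa'$. It remains to show that
$\mu=\rho\,dy$.

The adjoint $\mathcal L^*$ is elliptic with smooth coefficients, and
$\mathcal L^*\mu=0$. So $\mu$ has a smooth density $\rho+\phi$, with
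$\mathcal L^*\phi=0$ and $\int\phi=0$. Kato's inequality \cite{kato} states
that $\tr(\Gamma\nabla^2|\phi|)\ge\operatorname{sgn}(\phi)\tr(\Gamma\nabla^2\phi)$
in distributions. Hence $\mathcal L^*|\phi|$ is a nonnegative measure. Test it
against $\varphi(U/\nu)$, where $\varphi\ge0$ is smooth, equals $1$ on $[0,1]$
and vanishes on $[2,\infty)$. Since $|\mathcal L\varphi(U/\nu)|\le CU^4/\nu$,
letting $\nu\to\infty$ shows that $\mathcal L^*|\phi|=0$. Thus $|\phi|$ is a
smooth nonnegative solution. It vanishes somewhere, because $\int\phi=0$. By
the strong maximum principle it vanishes everywhere.
\end{proof}

\subsection{Optimal Control under Mean and Pathwise Constraints}

\begin{theorem}[Mean and pathwise power constraints]\label{thm}
Consider system \eqref{eq:sys} with the delays and noises of
Section~\ref{sec:set}.
\begin{enumerate}[$i$.]
\item Suppose that some admissible policy satisfies the constraints of
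\eqref{eq:P} strictly. In \eqref{eq:resp} take $R(k)=Q(\tau(k))$ and
$S^{j,t}(T)=Q_T$. The optimal value of \eqref{eq:P} is
\begin{equation}\label{eq:dual}
\max_{\tau(0:T-1)\ge0}\ \sum_{j=1}^N\sum_{t=0}^T
\tr\big(E_j^\top S^{j,t}(t)E_j\Sigma_j(t)\big)
-\sum_{k<T}\sum_{i\le M}\tau_i(k)p_k^i .
\end{equation}
For any maximizer, the unique optimal trajectory is the sum of the independent
responses $z^{j,t}$. In particular,
$u(k)=-\sum_j\sum_{t\le k}L^{j,t}(k)x^{j,t}(k)$, and the optimal covariance of
$z(k)$ is the sum of their covariances.
\end{enumerate}
For the remaining parts let Assumption~\ref{as} hold, let $p$ be nondegenerate,
and let $\kappa$ be given by \eqref{eq:kappa}.
\begin{enumerate}[$i$.]\setcounter{enumi}{1}
\item If $\sigma_b=o(1/b)$ and $\sigma_b\ge b^{-\alpha}$ for some fixed
$\alpha$, then
\[
\lim_{b\to\infty}b^2\big(J_{\rm s}(b,\sigma_b)-J_*\big)=\kappa .
\]
With one active constraint, $\kappa=\pi^2\Gamma^2/(2H)$.
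\item If $A$ is Schur stable and every $z^\top W_iz$ depends on $u$ only, then
\[
\lim_{b\to\infty}b^2\big(J_{\rm h}(b)-J_*\big)=\kappa .
\]
\item Under the hypotheses of $iii$, for all large $K$,
\[
C^{-1}K^{-2/3}\le J_{\rm w}(K)-J_*\le CK^{-2/3}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of $i$]
Fix $\tau\ge0$ and let $z^\tau$ be the sum of the responses. By
Lemma~\ref{lem:orth}, the Lagrangian of \eqref{eq:P} at an admissible
$z^\tau+\delta$ exceeds its value at $z^\tau$ by
\[
\E\Big[\sum_{k<T}\delta(k)^\top Q(\tau(k))\delta(k)
+\delta_x(T)^\top Q_T\delta_x(T)\Big].
\]
This form is positive definite in $\delta_u$, since $\delta_x=0$ at the first
time at which $\delta_u\ne0$. So $z^\tau$ is the unique minimizer of the
Lagrangian. By independence and \eqref{eq:step} with $\delta=z^{j,t}(k)$, the
minimum is the function maximized in \eqref{eq:dual}.

By Lemma~\ref{lem:info} the admissible inputs form a Hilbert space. The cost is
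continuous and strongly convex on it, and the feasible set is closed and
convex, so an optimum exists. Under Slater's condition the dual maximum is
attained and equals the primal value, and the optimum minimizes the Lagrangian
at every dual maximizer \cite[Sec.~8.6]{luen}. The optimum is therefore
$z^\tau$.
\end{proof}

\begin{proof}[Proof of the lower bounds in $ii$ and $iii$]
Take $b\to\infty$ and policies that satisfy \eqref{eq:mean} and
$\av{|s|}=o(1/b)$. We may assume $\bar J\le J_*+(\kappa+1)/b^2$. Let
$\delta=z-z_*$. All components of $\av{p-c}$ are nonnegative, so
Proposition~\ref{prop:excess} gives
\[
\av{\delta^\top Q_*\delta}\le\bar J-J_*,\qquad
\av{|\delta|^2}=O(b^{-2}),\qquad\av{p-c}=O(b^{-2}).
\]
Let $\bar s_i=(p_i-c_i-e_i)^+$ be the supply lost when the storage is full.
Then $e(k+1)-e(k)=c-p+\bar s-s$. Since $e$ is bounded,
$\av{\bar s}=\av s+\av{p-c}=o(1/b)$.

Consider the predictable process $y(k)=(e(k)+h_*(k))/b$. Its distance from
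$[0,1]^r$ is at most $C\zeta(k)/b$. By \eqref{eq:bal} with $\theta=0$,
\[
b\,(y(k+1)-y(k))=\xi_*(k)+a(k)+a'(k),\qquad
a_i=2z_*^\top W_i\delta,\quad a_i'=\delta^\top W_i\delta+\bar s_i-s_i .
\]
We have $\av{|a'|}=o(1/b)$. H\"older's inequality gives
$\av{|a|^{3/2}}=O(b^{-3/2})$ and $\av{|\xi_*||a|}=O(1/b)$. In particular
$\av{|y(k+1)-y(k)|}=O(1/b)$.

Fix $f\in C_c^\infty(\mathbb R^r)$ and put $\theta(k)=\nabla f(y(k))$. The
gradient of $f$ is bounded and Lipschitz, hence H\"older with exponent $1/2$.
Expanding successively in $a'$, $a$ and $\xi_*$ gives
\[
f(y(k+1))-f(y(k))=\frac{\theta^\top(\xi_*+a)}b
+\frac{\xi_*^\top\nabla^2f(y)\xi_*}{2b^2}
+O\Big(\frac{|a'|}b+\frac{|a|^{3/2}}{b^{3/2}}
+\frac{|\xi_*||a|}{b^2}+\frac{|\xi_*|^3}{b^3}\Big).
\]
The left side and $\theta^\top\xi_*$ have average zero, and the remainder has
average $o(b^{-2})$. Lemma~\ref{lem:bal}, applied to $\xi_*$ and
$X=\nabla^2f(y)$, yields
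\begin{equation}\label{eq:ito}
b\av{\theta^\top a}+\tfrac12\av{\tr(\Gamma\nabla^2f(y))}=o(1).
\end{equation}
Next,
\[
\theta_i(k)z_*(k)-z_*^{\theta_i}(k)
=\sum_{\ell\le k}(\theta_i(k)-\theta_i(k-\ell))\Phi(\ell)\omega(k-\ell).
\]
The average square of this expression tends to zero. Indeed, the terms with
$\ell>\nu$ contribute $O(\beta^\nu)$ in $L^2$, and
$\av{|\theta(k)-\theta(k-\ell)|^4}=O(\ell/b)$. Since
$b^2\av{|\delta|^2}=O(1)$, equations \eqref{eq:swap} and \eqref{eq:psi} give
\[
b\av{\theta^\top a}=-2b\av{\psi_\theta^\top Q_*\delta}+o(1)
\ge-\tfrac12\av{\theta^\top H\theta}-b^2\av{\delta^\top Q_*\delta}+o(1).
\]
Together with \eqref{eq:ito}, this shows that
\[
b^2(\bar J-J_*)\ge\av{\mathcal Hf(y)}-o(1)\ge\min_{[0,1]^r}\mathcal Hf-o(1).
\]
Let $b\to\infty$ and take the supremum over $f$.
\end{proof}

\begin{proof}[Proof of the upper bound in $ii$]
Fix $\kappa'>\kappa$ and take $v$ from Lemma~\ref{lem:drift}. Constants may now
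depend on $v$. We have
\begin{equation}\label{eq:v}
|v|\le CU^2,\qquad|\nabla v|\le CU^3,\qquad\nabla U^\top v\le C-U^4/C .
\end{equation}
Call a quantity \emph{negligible} if it is $O(b^{-q})$ for every $q$. We
include a margin $\varepsilon\in[b^{-3},b^{-3/2}]$, and all estimates are
uniform in it.

\emph{Step 1: the policy.} Let $\eta=b^{-1/10}$, and let $\Pi$ be the
projection onto $[\eta,1-\eta]^r$. Set $y(k)=\frac12\one$ for $k\le0$, and
\begin{equation}\label{eq:pol}
\begin{aligned}
z&=z_*+\psi_\theta,&\theta(k)&=-b^{-1}H^{-1}v(y(k-D)),\\
y(k+1)&=\Pi(y(k)+\Delta(k)),\quad&
\Delta(k)&=b^{-1}\big(c(k)+h(k+1)-h(k)-p+\varepsilon\one\big).
\end{aligned}
\end{equation}
The process $y$ is predictable, so every player knows $\theta(k)$ at time $k$.
The $\Psi_i$ are variations, so $z$ satisfies \eqref{eq:sys}. It is admissible
by Lemma~\ref{lem:info}.

By \eqref{eq:v}, $|\theta|\le Cb^{-4/5}$. Then \eqref{eq:bal} gives
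$|\Delta(k)|\le C\zeta(k)/b$. Call $k$ \emph{good} if $\zeta(k)\le\sqrt b$. The
opposite event has negligible probability, uniformly in $k$. At a good time,
$|y(k)-y(k-D)|+|\Delta(k)|\le Cb^{-1/2}$, and hence
$v(y(k-D))=v(y(k))+O(b^{-1/5})$. So, at good times, \eqref{eq:bal} gives
\begin{equation}\label{eq:inc}
\Delta(k)=\frac{\xi(k)}b+\frac{v(y(k))+O(b^{-1/5})}{b^2}.
\end{equation}

\emph{Step 2: the level avoids the boundary.} Fix $q\ge2$. For large $b$ and a
good time $k$, the segment from $y(k)$ to $y(k)+\Delta(k)$ lies in
$\mathcal O$, and $U\le2U(y(k))$ on it. The projection does not increase $U$.
Write $U=U(y(k))$. Taylor's formula, \eqref{eq:v} and \eqref{eq:inc} give
\[
U(y(k+1))^q-U^q\le\frac qbU^{q-1}\nabla U^\top\xi(k)
+\frac{C_qU^{q+2}\zeta(k)^2-U^{q+3}/C_q}{b^2}.
\]
At other times every term is bounded by a power of $b$ times $\zeta(k)^2$, so
these times contribute negligibly to the mean. The left side and the first term
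on the right have average zero. Hence
$\av{U^{q+3}}\le C_q'(1+\av{U^{q+2}\zeta^2})$. By Young's inequality,
\begin{equation}\label{eq:mom}
\av{U(y)^q}=O(1)\quad\text{as $b\to\infty$, for every }q.
\end{equation}
Let $\chi(k)=b(y(k+1)-y(k)-\Delta(k))$ be the correction made by the
projection. Then $|\chi|\le C\zeta$. Moreover, $\chi(k)\ne0$ only if $k$ is not
good or $U(y(k))\ge1/(2\eta)$. By \eqref{eq:mom}, $\av{1_{\chi\neq0}}$ and
$\av{|\chi|}$ are negligible.

\emph{Step 3: the constraints.} For $i\le r$ put $Y_i=by_i-h_i$. For $i>r$ put
$\chi_i=0$, $Y_i(0)=0$ and $Y_i(k+1)=(Y_i(k)+c_i(k)-p_i+\varepsilon)^+$. Then
\begin{equation}\label{eq:Y}
Y_i(k+1)-Y_i(k)\ge c_i(k)-p_i+\varepsilon+\chi_i(k),
\qquad\text{with equality for }i\le r.
\end{equation}
Let $\hat Y_i$ be the projection of $Y_i$ onto $[0,b]$. We claim that
$\Pr(Y_i(k)\ne\hat Y_i(k))$ and $\E|Y_i(k)-\hat Y_i(k)|$ are negligible,
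uniformly in $k$. For $i\le r$ this follows from
$\eta b-C\zeta\le Y_i\le b$. For $i>r$ and large $b$, equation \eqref{eq:bal}
and $P_i(\tau^*)<p_i$ give
\[
Y_i(k)\le\max_{1\le\nu\le k}(\Xi_\nu-\nu/C)^+,\qquad
\Xi_\nu=h_i(k-\nu)+\sum_{t=k-\nu}^{k-1}\xi_i(t).
\]
By Burkholder's inequality,
$\E((\Xi_\nu-\nu/C)^+)^q\le(C/\nu)^{q+4}\E|\Xi_\nu|^{2q+4}\le C_q\nu^{-2}$.
So $Y_i$ is bounded in every $L^q$, uniformly in $b$ and $k$, and the claim
follows.

Averaging \eqref{eq:Y} shows that $\av{c_i}\le p_i-\varepsilon$ up to a
negligible term, with equality for $i\le r$. Thus \eqref{eq:mean} holds for
large $b$. Now put $\phi(k)=(e_i(k)-\hat Y_i(k))^+$. Since $0\le\hat Y_i\le b$,
the storage recursion and \eqref{eq:Y} give
\begin{align*}
\phi(k+1)+s_i(k)&=(e_i(k)+c_i(k)-p_i-\hat Y_i(k+1))^+\\
&\le\phi(k)+|\chi_i(k)|+|Y_i-\hat Y_i|(k)+|Y_i-\hat Y_i|(k+1).
\end{align*}
Hence $\av{s_i}$ is negligible, and \eqref{eq:soft} holds for large $b$.

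\emph{Step 4: the cost.} Define a probability measure $\mu_b$ on
$[\eta,1-\eta]^r$ by $\int f\,d\mu_b=\av{f(y)}$ for continuous $f$. By
\eqref{eq:excess}, \eqref{eq:psi} and Step 3, up to a negligible term,
\[
\av{z^\top Qz}=J_*+\varepsilon\,\tau^{*\top}\one
+\frac1{2b^2}\int v^\top H^{-1}v\,d\mu_b .
\]
By \eqref{eq:mom}, the $\mu_b$ are tight in $\mathcal O$, and $U^4$ and $|v|^2$
are uniformly integrable. For $f\in C_c^\infty(\mathcal O)$, expand
$f(y(k+1))-f(y(k))$ to second order in $\Delta(k)$. The remainder is
$O(|\Delta|^3+|\chi|/b)$. Using \eqref{eq:inc} and then Lemma~\ref{lem:bal},
\[
0=\av{v(y)^\top\nabla f(y)+\tfrac12\xi^\top\nabla^2f(y)\xi}+o(1)
=\int\mathcal Lf\,d\mu_b+o(1).
\]
So Lemma~\ref{lem:drift} applies to every limit point of $\mu_b$, and
\begin{equation}\label{eq:up}
\bar J\le J_*+\varepsilon\,\tau^{*\top}\one+\frac{\kappa'+o(1)}{b^2}.
\end{equation}
Take $\varepsilon=b^{-3}$, let $b\to\infty$, and then let
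$\kappa'\downarrow\kappa$.
\end{proof}

\begin{proof}[Proof of the upper bound in $iii$]
We modify \eqref{eq:pol}. Its signals are kept as nominal functions of the
noise. Say that there is an \emph{alarm} at time $t$ if $\chi(t)\ne0$, or
$Y_i(t)\notin[0,b]$ for some $i\le M$, or $|u_l(t)|^2>\sqrt b$ for some $l$.
This event belongs to $\F_t$, so all players know it at time $t+D$. By Steps 2
and 3 and $|u|^2\le C\zeta$, its average probability is negligible. Put
\[
b'=b+(D+1)N\sqrt b\,\max_i\|W_i\|,\qquad
\nu=\big\lceil b'/\min_i(p_i-\varepsilon)\big\rceil .
\]
Call $k$ a \emph{rest time} if $t+D\le k<t+D+\nu$ for some alarm time $t$.
Player $l$ applies $\tilde u_l(k)=0$ if $k$ is a rest time or
$|u_l(k)|^2>\sqrt b$. Otherwise it applies $\tilde u_l(k)=u_l(k)$. This is
admissible by Lemma~\ref{lem:info}. Let $\tilde c_i$ be the resulting powers.
We claim that, on every sample path,
\begin{equation}\label{eq:sure}
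\sum_{k\in I}\tilde c_i(k)\le|I|(p_i-\varepsilon)+b'
\qquad\text{for every interval }I.
\end{equation}
Equivalently, the recursion $\tilde e_i(0)=0$,
$\tilde e_i(k+1)=(\tilde e_i(k)+\tilde c_i(k)-p_i+\varepsilon)^+$ never exceeds
$b'$.

We argue by induction on $k$. At a rest time $\tilde c_i=0$, so $\tilde e_i$
does not increase. Otherwise let $k_0\le k$ be the beginning of the current run
of non-rest times. Either $k_0=0$, or $k_0$ follows at least $\nu$ consecutive
rest times. In both cases $\tilde e_i(k_0)=0$. So $\tilde e_i(k+1)$ is zero or
equals $\sum_{t=k_1}^k(\tilde c_i(t)-p_i+\varepsilon)$ for some
$k_1\in[k_0,k]$. There is no alarm in $[k_0,k-D]$, so $\tilde u=u$ there. By
\eqref{eq:Y}, the terms with $t<k-D$, if there are any, sum to at most
$Y_i(k-D)-Y_i(k_1)\le b$. At most $D+1$ terms remain, and each is at most
$N\sqrt b\|W_i\|$. This proves \eqref{eq:sure}.

The average probability that $\tilde u\ne u$ is at most $\nu+1=O(b)$ times that
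of an alarm, so it is negligible. By Cauchy--Schwarz, $\av{|\tilde u-u|^2}$ is
negligible. Since $A$ is stable, so are $\av{|\tilde x-x|^2}$ and the change in
cost. Thus \eqref{eq:up} holds for the modified policy. Take
$\varepsilon=b^{-3}$. Every large capacity is of the form $b'$, and $b'/b\to1$,
so the result follows as $\kappa'\downarrow\kappa$.
\end{proof}

\begin{proof}[Proof of $iv$]
For the upper bound, use the modified policy with $b=K^{1/3}$ and
$\varepsilon=b'/K\sim b^{-2}$. Then \eqref{eq:sure} implies \eqref{eq:win}, and
\eqref{eq:up} gives $\bar J\le J_*+CK^{-2/3}$.

For the lower bound, take a policy that satisfies \eqref{eq:win}, with
$\mathcal E=\bar J-J_*\le1$. Proposition~\ref{prop:excess} gives
$\av{p_1-c_1}\le C\mathcal E$ and $\av{|c_1-c_{*1}|}\le C\sqrt{\mathcal E}$.
The slack $\varsigma(k)=\sum_{t=k}^{k+K-1}(p_1-c_1(t))$ is nonnegative. Since
$c_1$ is bounded, shift invariance gives $\av{\varsigma}\le CK\mathcal E$.

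Let $I_k$ consist of the last $\nu=\lfloor K^{2/3}\rfloor$ times of this
window, and let $\Xi(k)=\sum_{t\in I_k}\xi_{*1}(t)$. By \eqref{eq:bal},
\[
\varsigma(k)=\Theta(k)-\Xi(k)+h_{*1}(k+K)-\sum_{t\in I_k}(c_1(t)-c_{*1}(t)),
\]
where $\Theta(k)$ is integrable and $\F_{k+K-\nu-1}$-measurable. Therefore
$\av{|\Xi-\Theta|}\le C(1+K\mathcal E+\nu\sqrt{\mathcal E})$.

Given $\F_{k+K-\nu-1}$, the sum $\Xi(k)$ has mean zero. So
$\E|\Theta|\le\E|\Xi-\Theta|$, and hence $\E|\Xi|\le2\E|\Xi-\Theta|$. As
$k\to\infty$ we have $\E\Xi^2\to\nu\Gamma_{11}$, and Burkholder's inequality
gives $\E\Xi^4\le C\nu^2$. For large $k$, H\"older's inequality then gives
$\E|\Xi|\ge(\E\Xi^2)^{3/2}(\E\Xi^4)^{-1/2}\ge\sqrt\nu/C$. Altogether,
\[
K^{1/3}\le C\big(1+K\mathcal E+K^{2/3}\sqrt{\mathcal E}\big),
\]
which forces $\mathcal E\ge K^{-2/3}/C$ for large $K$.
\end{proof}

\begin{corollary}
Let Assumption~\ref{as} hold and let $p$ be nondegenerate. For all large $b$,
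the linear policy $z_*$, which is optimal under \eqref{eq:mean}, violates
\eqref{eq:soft} with $\sigma=1/(Cb)$.
\end{corollary}

\begin{proof}
Otherwise its unserved power is $o(1/b)$ along a sequence $b\to\infty$. The
proof of the lower bound then gives $0\ge\kappa$, contrary to
Lemma~\ref{lem:kappa}.
\end{proof}

\begin{remark}
Parts $iii$ and $iv$ need some restriction of the kind made there. With
nonsingular Gaussian noise, a nonzero quadratic form in the state has no almost
sure bound. Also, bounded inputs cannot keep the cost finite if $A$ has an
eigenvalue outside the unit circle. Part $ii$ covers both situations.
\end{remark}

\subsection{Interpretation of the Controller}

Take two players and $D=1$. In part $i$, all responses with $t<k$ use the
centralized gain, and their states add up to the common estimate
$\hat x(k)=Gz(k-1)$. The two responses with $t=k$ are the local corrections.
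These are the three sub-problems and gains of \cite[Theorem 1]{cuh}, with
weight $Q(\tau(k))$. The covariance recursion printed there starts each block
from a third of the initial covariance and adds $\Sigma_w$ to each block. It
should be replaced by the one that follows from \eqref{eq:resp}: local block
$j$ has state covariance $\Sigma_j(k)$, and all three blocks feed the common
block at the next step.

Policy \eqref{eq:pol} keeps this architecture. The stable filters $\Phi$ and
$\Psi_i$ are finite dimensional and are computed offline, and $h$ is a
quadratic form in their state. The new signal is the level $y$, which counts
energy when it is committed. To first order, each new disturbance is answered
as if the dual variable were $\tau^*+\theta(k)$. The delays enter $\kappa$ only
through $H$ and $\Gamma$.

As an example with $D=1$, let
\[
x_1(k+1)=\lambda x_2(k)+u_1(k)+w_1(k),\qquad
x_2(k+1)=\lambda x_1(k)+u_2(k)+w_2(k),
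\]
with $0<\lambda<1$, standard Gaussian noises, $Q=I$, and one shared supply with
$c=|u|^2$. The local gains vanish. The closed-loop poles are $\pm\varphi$, where
$\varphi\in(0,\lambda)$ solves
$1+\tau^*=\varphi/((\lambda-\varphi)(1-\lambda\varphi))$. For $\tau^*>0$,
summing geometric series gives
\[
p=\frac{2\lambda^2(\lambda-\varphi)^2}{1-\varphi^2},\qquad
\Gamma=p^2\,\frac{1+\varphi^2}{1-\varphi^2},\qquad
H=\frac{4\lambda(\lambda-\varphi)^3(1-\lambda\varphi)^3}{(1-\varphi^2)^3}.
\]
Never overdrawing a storage of capacity $b$ therefore costs
$(\kappa+o(1))/b^2$ per step, with
\[
\kappa=\frac{2\pi^2\lambda^7(\lambda-\varphi)^5(1+\varphi^2)^2}
{(1-\varphi^2)^3(1-\lambda\varphi)^3}.
\]

\section{CONCLUSIONS}\label{sec:con}

The decomposition that solves the problem with constraints on expected power
also controls the realized power, once its dual variables follow a delayed
storage level. Under Assumption~\ref{as} and for nondegenerate budgets, this
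makes the unserved power smaller than any power of $1/b$, at an extra average
cost whose leading term $\kappa/b^2$ no admissible policy can improve. For
stable plants with input constraints the guarantee becomes almost sure, and a
moving-average constraint of length $K$ costs $\Theta(K^{-2/3})$. We have not
determined the leading constant for moving averages, or the price at degenerate
budgets.

\end{document}
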